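\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\grad}{\nabla}
\newcommand{\ginit}{\gamma_{\textnormal{init}}}

\title{\bfseries A parity dichotomy for the projected proximal gradient trust-region algorithm with simple-decrease backtracking}
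\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projected proximal gradient trust-region algorithm of Dao, Phan and Roberts computes each step from at most $N$ proximal gradient iterations on a model. Its theory assumes a Cauchy-type decrease, while the version used in their experiments keeps the inner stepsize as long as the model decreases at all. We show that the local behavior of this version is decided by the parity of $N$. Consider exact Hessians, a polyhedral regularizer, and a nondegenerate minimizer with a nonzero active subspace and generic second and third derivatives. For even $N$, an open set of nearby starting points and initial stepsizes leads to convergence to non-stationary points. For odd $N$, the method converges locally, and its worst-case complexity over a compact range of initial stepsizes around the stability limit is $\Theta(\epsilon^{-1})$. For smooth problems with condition number above $3$, both conclusions hold with the default initial stepsize. For any convex regularizer and bounded model Hessians, an odd $N$ excludes convergence to a non-stationary point.
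\end{abstract}

\section{Introduction}

This paper concerns a trust-region method for the composite problem
\begin{align}
\min_{x\in\RR^d} F(x):=f(x)+h(x), \label{eq_problem}
\end{align}
in which $f$ is smooth and $h$ is proper, lower semicontinuous and convex. Dao, Phan and Roberts \cite{DPR} solve the trust-region subproblem by a projected proximal gradient (PPG) method. It takes at most $N$ proximal gradient steps on the model, with stepsize $\gamma$, and then rescales the result into the trust region. They prove worst-case complexity bounds, of order $\epsilon^{-2}$ for bounded model Hessians, provided that every step achieves a Cauchy-type decrease. By \cite[Corollary~4.4]{DPR}, backtracking on $\gamma$ can produce such a step.

The algorithm tested in \cite{DPR} stops backtracking under a weaker rule. It accepts $\gamma$ once the inner iterates and the returned step all lower the model, and it passes this $\gamma$ to the next iteration \cite[Remark~4.5]{DPR}. The experiments use exact Hessians, $h=\|\cdot\|_1$ and $N\in\{15,30,50\}$. We ask how far the convergence theory can be extended to this algorithm. The answer for $N=15$ differs from the answer for $N=30$ and $N=50$.

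The reason is visible when $d=1$ and $h\equiv0$. Inside the trust region, the step is
\[
-\bigl(1-(1-\gamma f''(x))^N\bigr)\frac{f'(x)}{f''(x)}.
\]
As $\gamma f''(x)$ increases to the stability limit $2$, this becomes twice the Newton step if $N$ is odd, and it vanishes if $N$ is even. In the even case, the iterates can approach the stability limit without reaching it, so backtracking is never triggered.

\subsection{Existing Works}

The framework in \cite{DPR} comes from Baraldi and Kouri \cite{BK1,BK2}. The complexity analysis follows Diouane, Habiboullah and Orban \cite{DHO}, who also give sharpness examples for growing model Hessians in the smooth case. These works require a Cauchy-type decrease, and our results do not contradict them. We know of no earlier published analysis of the rule in \cite[Remark~4.5]{DPR}.

It is classical that simple decrease does not ensure convergence. The textbook examples \cite[Section~6.3]{DS} prescribe a bad sequence of steplengths. Here the algorithm chooses its own steps, and the failure occurs near every minimizer satisfying Assumption~\ref{ass_local}.

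Several of our ideas have precedents. For linear systems, the parity of the number of inner steps affects whether a polynomial preconditioner is positive definite \cite{Adams}. Symmetric threshold networks have only periods one and two \cite{GO}, and Poljak and Turz\'ik \cite{PT} extended this principle to subgradients of convex functions. Theorem~\ref{thm_parity} is a quantitative form of their principle for proximity operators. Spurious fixed points that appear at a linear stability limit are well known for Runge--Kutta methods \cite{Iserles,GSY}, and their interaction with stepsize control is studied in \cite{AGH}. For the period-two behavior of gradient descent at this limit, see \cite{CB,Litman}. We also use the forward-backward envelope \cite{PB,STP} and the polyhedral case of active manifold identification \cite{HL}.

\subsection{Contributions}

Our main result, Theorem~\ref{thm_main}, treats exact Hessians and polyhedral $h$, near a minimizer satisfying the nondegeneracy and genericity conditions of Assumption~\ref{ass_local}. The initial stepsize ranges over a compact interval around the stability limit. If $N$ is even, an open set of initial data leads to convergence to non-stationary points, with every step accepted. If $N$ is odd, all runs that start nearby converge to the minimizer, and the worst-case number of iterations is $\Theta(\epsilon^{-1})$. The lower bound holds for each fixed objective, although the objective is locally strongly convex. Only the initial data depend on $\epsilon$.

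When $h\equiv0$ and the Hessian at the minimizer has condition number above $3$, the dichotomy also holds for the default initial stepsize of \cite{DPR}. For even $N$, the failing starting points then fill a fraction $\Omega(r)$ of the ball of radius $r$ about the minimizer (Corollary~\ref{cor_default}).

We also explain the role of parity for general convex $h$. For odd $N$ and any stepsize, the $N$-step displacement controls the one-step displacement, with a factor of optimal order $\sqrt N$. Hence, with bounded model Hessians, a convergent run has a stationary limit. For even $N$ and exact Hessians, the fixed points of the $N$-step map are the stationary points of the sum of $F$ and its forward-backward envelope.

Finally, we give an $\ell_1$-regularized Poisson regression on which the method fails for $N=30$ and $N=50$, with every parameter set as in \cite{DPR}. We also give a limit cycle for each odd $N\geq3$. So no $N\geq2$ admits a global convergence guarantee that holds for all initial stepsizes.

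\subsection{Organization and Notation}

Section~\ref{sec_prelim} collects standard facts. Section~\ref{sec_alg} states the algorithm and studies its fixed points. Section~\ref{sec_local} proves the local dichotomy, and Section~\ref{sec_examples} contains the examples.

Norms are Euclidean or spectral. The letters $c$ and $C$ denote positive constants that may change between occurrences, and $a\asymp b$ means $cb\leq a\leq Cb$. All statements assume exact arithmetic.

\section{Preliminaries}\label{sec_prelim}

The point $u=\prox_{\gamma h}(z)$ is characterized by $z-u\in\gamma\partial h(u)$. As in \cite{DPR}, stationarity is measured by
\[
\pi(x,\gamma):=\gamma^{-1}\|\prox_{\gamma h}(x-\gamma\grad f(x))-x\|.
\]
This function is continuous in $x$, and it vanishes exactly when $0\in\grad f(x)+\partial h(x)$.

\begin{proposition}\label{p_pi}
If $0<\gamma\leq\gamma'$, then $\pi(x,\gamma')\leq\pi(x,\gamma)\leq(\gamma'/\gamma)\pi(x,\gamma')$.
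\end{proposition}
\begin{proof}
This is \cite[Theorem~10.9]{Beck}.
\end{proof}

Given $x\in\dom h$, a symmetric matrix $H$ and $\gamma>0$, define the model and the inner iterates by
\begin{gather}
m(p):=f(x)+\grad f(x)^\top p+\tfrac12p^\top Hp+h(x+p),\label{eq_model}\\
u_0:=x,\qquad u_{i+1}:=\prox_{\gamma h}\bigl(u_i-\gamma\grad f(x)-\gamma H(u_i-x)\bigr).\label{eq_inner}
\end{gather}
In particular, $\|u_1-x\|=\gamma\pi(x,\gamma)$.

\begin{proposition}
Let $e_i:=u_{i+1}-u_i$. For all $i\geq0$, $q\in\dom m$ and $\alpha\in[0,1]$,
\begin{align}
m(u_i-x)-m(u_{i+1}-x)&\geq\gamma^{-1}\|e_i\|^2-\tfrac12e_i^\top He_i,\label{eq_descent}\\
m(0)-m(\alpha q)&\geq\alpha\bigl(m(0)-m(q)\bigr)+\tfrac12\alpha(1-\alpha)q^\top Hq.\label{eq_chord}
\end{align}
\end{proposition}
\begin{proof}
Expand the quadratic part of $m$ exactly. For \eqref{eq_descent}, use the subgradient inequality for $-\gamma^{-1}e_i-\grad f(x)-H(u_i-x)\in\partial h(u_{i+1})$. For \eqref{eq_chord}, use the convexity of $h$.
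\end{proof}

The \emph{forward-backward envelope} of $F$ is
\[
F_\gamma(x):=\min_u\Bigl\{f(x)+\grad f(x)^\top(u-x)+h(u)+\tfrac1{2\gamma}\|u-x\|^2\Bigr\}.
\]

\begin{proposition}[\cite{PB,STP}]\label{p_fbe}
If $f$ is $C^2$ and $\gamma>0$, then $\grad F_\gamma(x)=\gamma^{-1}(I-\gamma\grad^2f(x))(x-u_1)$.
\end{proposition}
\begin{proof}
We have $F_\gamma(x)=f(x)-\frac\gamma2\|\grad f(x)\|^2+h^\gamma(x-\gamma\grad f(x))$, where the Moreau envelope $h^\gamma$ has gradient $(z-\prox_{\gamma h}(z))/\gamma$ at $z$. Apply the chain rule.
\end{proof}

\section{Trust-Region Algorithm and Its Fixed Points}\label{sec_alg}

\subsection{Main Algorithm}

Algorithm~\ref{alg} assembles \cite[Algorithms~1 and~2]{DPR} with the backtracking rule and the parameter values of \cite[Remark~4.5 and Section~5]{DPR}. The \emph{default} initial stepsize used there is
\begin{align}
\hat\gamma(x_0):=\frac{2\|\grad f(x_0)\|}{3\|H_0\grad f(x_0)\|}.\label{eq_default}
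\end{align}

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require $x_0\in\dom h$, initial stepsize $\ginit>0$, inner budget $N\geq1$.
\State Set $\Delta_0=1$ and $\gamma=\ginit$.
\For{$k=0,1,2,\dots$, until $x_k$ is stationary,}
\State Let $m_k$ be the model \eqref{eq_model} with $x=x_k$ and $H=H_k$.
\State\label{line_inner} Run \eqref{eq_inner} up to the first index $n$ with $n=N$ or $\|u_n-x_k\|>2\Delta_k$.
\State Set $q_k=u_n-x_k$, $\alpha_k=\Delta_k/\max\{\Delta_k,\|q_k\|\}$ and $p_k=\alpha_kq_k$.
\If{$m_k(p_k)\geq m_k(0)$, or $m_k(u_i-x_k)\geq m_k(0)$ for some $i\in\{1,\dots,n\}$,}
\State Replace $\gamma$ by $0.9\gamma$ and return to line~\ref{line_inner}.
\EndIf
\State Set $\gamma_k=\gamma$, $\pred_k=m_k(0)-m_k(p_k)$ and $\rho_k=(F(x_k)-F(x_k+p_k))/\pred_k$.
\State If $\rho_k\geq10^{-3}$, set $x_{k+1}=x_k+p_k$ (\emph{successful iteration}). Otherwise set $x_{k+1}=x_k$.
\State Set $\Delta_{k+1}=\begin{cases}
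\min\{2\Delta_k,10^{10}\},&\rho_k\geq3/4\text{ and }\|p_k\|\geq(1-10^{-5})\Delta_k,\\
\Delta_k/2,&\rho_k<1/4,\\
\Delta_k,&\text{otherwise.}\end{cases}$
\EndFor
\end{algorithmic}
\caption{PPG trust-region method with simple-decrease backtracking \cite{DPR}.}\label{alg}
\end{algorithm}

If the algorithm stops, we extend $(x_k)$ as a constant sequence. Let $k_\epsilon\in\{0,1,\dots,\infty\}$ be the first index with $\pi(x_k,1)\leq\epsilon$, and let $S_k$ count the successful iterations among $0,\dots,k-1$. The values $F(x_k)$ are nonincreasing. Each unsuccessful iteration halves the radius, so
\begin{align}
\Delta_k\leq2^{2S_k-k}.\label{eq_count}
\end{align}

\begin{lemma}\label{lem_backtrack}
At iteration $k$, a stepsize satisfying $\gamma(N+1)\|H_k\|<2$ is not reduced.
\end{lemma}
\begin{proof}
We combine \eqref{eq_descent} and \eqref{eq_chord}, as in \cite[Section~4]{DPR}. Since $e_0\neq0$, \eqref{eq_descent} gives $m_k(u_i-x_k)<m_k(0)$ for $i\geq1$. Put $E:=\sum_{i<n}\|e_i\|^2$. Then $\|q_k\|^2\leq NE$, and hence
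\[
m_k(0)-m_k(p_k)\geq\alpha_k\bigl(\gamma^{-1}-\tfrac12(N+1)\|H_k\|\bigr)E>0.\qedhere
\]
\end{proof}

\subsection{Fixed Points and Parity}

The next theorem concerns the full sequence \eqref{eq_inner} and places no restriction on $\gamma\|H\|$.

\begin{theorem}\label{thm_parity}
Let $A:=I-\gamma H$.
\begin{enumerate}
\item If $N$ is odd, then
\begin{align}
\gamma\pi(x,\gamma)\leq\Bigl(1+\|A\|\sqrt{(N-1)/2}\Bigr)\|u_N-x\|.\label{eq_odd}
\end{align}
\item If $N$ is even, then $u_N=x$ if and only if $u_2=x$. When $f$ is $C^2$ and $H=\grad^2f(x)$, this holds if and only if $x$ is stationary for $F+F_\gamma$, that is, $0\in\grad f(x)+\partial h(x)+\grad F_\gamma(x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The case $N=1$ is immediate. Let $N\geq2$ and translate so that $x=0$. The function $\psi(u):=\gamma h(u)+\gamma\grad f(0)^\top u+\frac12\|u\|^2$ is $1$-strongly convex, and \eqref{eq_inner} says that $Au_{i-1}\in\partial\psi(u_i)$. Thus, for $i,j\geq1$,
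\[
\psi(u_j)-\psi(u_i)\geq u_{i-1}^\top A(u_j-u_i)+\tfrac12\|u_j-u_i\|^2.
\]
Add these inequalities over the pairs $(i,i-2)$ for $3\leq i\leq N$ and the two pairs $(1,N-1)$ and $(2,N)$. The left-hand sides cancel. Since $A$ is symmetric and $u_0=0$, the bilinear terms telescope to $(u_1-u_{N-1})^\top Au_N$. Using $2(u_{N-1}-u_1)^\top Au_N\leq\|u_{N-1}-u_1\|^2+\|Au_N\|^2$, we obtain
\begin{align}
\sum_{i=3}^N\|u_i-u_{i-2}\|^2+\|u_N-u_2\|^2\leq\|Au_N\|^2.\label{eq_cycle}
\end{align}

If $N$ is odd, then $u_N-u_1$ is a sum of $(N-1)/2$ of the differences $u_i-u_{i-2}$. The Cauchy--Schwarz inequality gives $\|u_N-u_1\|\leq\sqrt{(N-1)/2}\,\|Au_N\|$, which implies \eqref{eq_odd}.

If $N$ is even, then $u_2=0$ implies $u_N=0$ by periodicity, and \eqref{eq_cycle} gives the converse. Finally, $u_2=0$ means $Au_1-\gamma\grad f(0)\in\gamma\partial h(0)$. For the exact Hessian, $Au_1=-\gamma\grad F_\gamma(0)$ by Proposition~\ref{p_fbe}.
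\end{proof}

Example~\ref{ex_sqrt} shows that the order $\sqrt N$ in \eqref{eq_odd} is optimal. The following consequence allows the linear Hessian growth considered in \cite{DPR}.

\begin{corollary}\label{cor_odd}
Let $N$ be odd and let $\grad f$ be Lipschitz continuous. Then $\liminf_k\pi(x_k,1)=0$ in each of the following cases:
\begin{enumerate}
\item $(H_k)$ is bounded and $x_{k+1}-x_k\to0$;
\item $\|H_k\|=O(k)$ and $\sum_k\|x_{k+1}-x_k\|<\infty$.
\end{enumerate}
In particular, if $(H_k)$ is bounded and $(x_k)$ converges, then its limit is stationary.
\end{corollary}
\begin{proof}
Put $b_k:=1$ in case (i) and $b_k:=1+k$ in case (ii). Suppose the conclusion fails. By Proposition~\ref{p_pi}, there is $\epsilon>0$ with $\pi(x_k,\gamma_k)\geq\epsilon$ for all $k$. Lemma~\ref{lem_backtrack} gives $\gamma_k^{-1}+\|H_k\|\leq Cb_k$. Either $\|p_k\|=\Delta_k$ or $p_k=u_N-x_k$, so \eqref{eq_odd} gives $\|p_k\|\geq\min\{\Delta_k,c/b_k\}$.

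If $2\Delta_k<\gamma_k\epsilon$, then $n=1$, and \eqref{eq_descent} and \eqref{eq_chord} give $\pred_k\geq\epsilon\Delta_k-\frac12\|H_k\|\Delta_k^2$. The model error at $p_k$ is at most $Cb_k\Delta_k^2$. Hence $\rho_k\geq1/4$ whenever $b_k\Delta_k$ is below a fixed constant. By induction $\Delta_k\geq c/b_k$, and so $\|p_k\|\geq c/b_k$ for all $k$.

Now \eqref{eq_count} gives $S_k\geq k/2-O(\log k)$. Thus the $j$th successful iteration exists and has index $O(j)$. Its step has length at least $c$ in case (i), and at least $c/j$ in case (ii). Both are contradictions.
\end{proof}

\section{Local Convergence and Worst-Case Complexity}\label{sec_local}

We now study the algorithm near a local minimizer $x^*$. The following conditions are in force throughout this section.

\begin{assumption}\label{ass_local}
~
\begin{enumerate}
\item The function $f$ is $C^3$, $h$ is a maximum of finitely many affine functions, and $H_k=\grad^2f(x_k)$.
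\item The vector $-\grad f(x^*)$ lies in the relative interior of $\partial h(x^*)$, and $\grad^2f(x^*)\succ0$. The \emph{active subspace} $V:=(\grad f(x^*)+\partial h(x^*))^\perp$ is nonzero.
\item The restriction of the quadratic form $\grad^2f(x^*)$ to $V$ has simple eigenvalues $\lambda_1>\dots>\lambda_{\dim V}$. Its unit eigenvectors $v_j$ satisfy $T_j:=D^3f(x^*)[v_j,v_j,v_j]\neq0$.
\end{enumerate}
\end{assumption}

For $h\equiv0$ we have $V=\RR^d$. For $h=\|\cdot\|_1$, the relative interior condition is strict complementarity, and $V$ consists of the vectors supported on the support of $x^*$. Condition (iii) holds for an open dense set of second and third derivatives. We orient $v_1$ so that $T_1<0$.

Fix $N$ and a compact interval $\Gamma\subset(0,\infty)$ with $2/\lambda_1$ in its interior. Constants and neighborhoods below may depend on $f$, $h$, $x^*$, $N$ and $\Gamma$. They do not depend on the initial data, the stepsize or $k$.

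\subsection{Local Form of the Iteration}

Moving a linear function from $f$ to $h$ changes neither $\pi$ nor the run with a given $\ginit$. We may therefore assume that $x^*=0$, $\grad f(0)=0$ and $f(0)=h(0)=0$. Let $\Pi$ be the orthogonal projection onto $V$, and write $x^\perp:=x-\Pi x$. For the iterates \eqref{eq_inner} with $H=\grad^2f(x)$, define
\[
G(x):=u_N,\qquad P_i(x):=m(0)-m(u_i-x),\qquad P:=P_N.
\]
These functions also depend on $\gamma$. For small $x$ and $p$, Taylor's theorem gives
\begin{align}
|F(x+p)-m(p)|\leq C\|p\|^3.\label{eq_cubic}
\end{align}

\begin{lemma}\label{lem_local}
There is a compact interval $\Gamma'\subset(0,\infty)$ containing $\Gamma\cup\{1\}$ such that the following hold for all $x$ near $0$ and all $\gamma\in\Gamma'$.
\begin{enumerate}
\item We have $h(x)\asymp\|x^\perp\|$, $F(x)\asymp\|x\|^2+\|x^\perp\|$ and $\pi(x,\gamma)\asymp\|x\|$.
\item The points $u_1,\dots,u_N$ lie in $V$, are $C^1$ functions of $(x,\gamma)$, and have norm $O(\|x\|)$. The function $P-h$ is $C^1$ with gradient $O(\|x\|)$, and $P(x)\geq F(x)-C\|x\|^2$.
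\item If $x_0$ is near $0$ and $\ginit\in\Gamma$, then $\|x_k\|\leq C\sqrt{F(x_0)}$ for all $k$. All stepsizes tried lie in $\Gamma'$, and the stepsize is reduced at most $C$ times.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem_backtrack}, we can choose $\Gamma'$ to contain every stepsize tried while the iterates stay in the unit ball.

Near $0$, the polyhedral function $h$ equals the support function of $\partial h(0)$, which is a compact neighborhood of $0$ in $V^\perp$. This gives the first two estimates in (i). It also shows that $\partial h(z)=\partial h(0)$ for small $z\in V$. Consequently $\prox_{\gamma h}(z)=\Pi z$ for all small $z\in\RR^d$ and all $\gamma\in\Gamma'$. In particular, $\pi(x,1)=\|x^\perp+\Pi\grad f(x)\|$. The linear map $x\mapsto x^\perp+\Pi\grad^2f(0)x$ is injective, so Proposition~\ref{p_pi} completes (i).

Replacing the proximity operator by $\Pi$ in \eqref{eq_inner} gives the claims about the $u_i$. With $q:=G(x)-x$, we have
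\[
P(x)-h(x)=-\grad f(x)^\top q-\tfrac12q^\top\grad^2f(x)q,
\]
which gives the rest of (ii).

For (iii), take $C$ from the inequality $\|x\|\leq C\sqrt{F(x)}$ in (i). If $x_k$ satisfies the claimed bound and $F(x_0)$ is small, then (ii) places $x_{k+1}$ in the neighborhood where (i) holds. Since $F(x_{k+1})\leq F(x_0)$, the bound follows by induction. The number of reductions is bounded because the stepsizes stay in $\Gamma'$ and never increase.
\end{proof}

For $x\in V$, let $g=g(x)$ and $B=B(x)$ be the gradient and Hessian of $f|_V$, and from now on put $A:=I-\gamma B$. Near $0$, the inner iteration is gradient descent on a quadratic on $V$. Thus, for $1\leq i\leq N$,
\begin{align}
u_i-x=-(I-A^i)B^{-1}g,\qquad P_i(x)=\tfrac12g^\top B^{-1}(I-A^{2i})g.\label{eq_closed}
\end{align}

Call a pair $(x,\gamma)$, with $x\in\RR^d$ near $0$, \emph{regular} if
\[
P_i(x)>0\quad(1\leq i\leq N)\qquad\text{and}\qquad F(x)-F(G(x))>\tfrac14P(x).
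\]
This is an open condition. If iteration $k$ starts from a regular pair $(x_k,\gamma)$ with $\Delta_k=1$, then the inner iterates stay well inside the trust region, and
\[
\gamma_k=\gamma,\qquad x_{k+1}=G(x_k)\in V,\qquad\Delta_{k+1}=1.
\]
We then call the iteration regular as well.

\subsection{Stalled and Slow Runs}

For small $x\in V$, let $\lambda(x)$ be the largest eigenvalue of $B(x)$, with unit eigenvector $v(x)$ and $v(0)=v_1$. Both are $C^1$, and $\grad\lambda(0)^\top v_1=T_1$. We track the quantities
\[
w:=v(x)^\top g(x),\qquad y:=g(x)-wv(x),\qquad s:=2-\gamma\lambda(x).
\]
Note that $w^2+\|y\|^2\asymp\|x\|^2$. A superscript $+$ denotes evaluation at $G(x)$, and a subscript $k$ denotes evaluation at $x_k$.

\begin{lemma}\label{lem_coords}
There is $\vartheta\in(0,1)$ such that, for $x\in V$ near $0$, $\gamma$ near $2/\lambda_1$ and $p:=G(x)-x$,
\begin{gather}
p=-\frac{1-(s-1)^N}{\lambda}\,wv+O(\|y\|),\qquad
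P_i\geq\frac{1-(1-s)^{2i}}{2\lambda}\,w^2+c\|y\|^2\quad(1\leq i\leq N),\label{eq_pP}\\
w^+=(s-1)^Nw+O(\|x\|\|p\|),\qquad\|y^+\|\leq\vartheta\|y\|+C\|x\|\|p\|,\label{eq_wy}\\
s=2-\gamma\lambda_1+\frac{\gamma|T_1|}{\lambda_1}\,w+O(\|y\|)+o(\|x\|).\label{eq_s}
\end{gather}
\end{lemma}
\begin{proof}
We have $Av=(s-1)v$. Since $0<\lambda_j<\lambda_1$ for $j>1$, the restriction of $A$ to $v^\perp$ has norm at most some $\vartheta<1$. So \eqref{eq_closed} gives \eqref{eq_pP}. Next, $g^+=g+Bp+O(\|p\|^2)=A^Ng+O(\|p\|^2)$ and $v^+=v+O(\|p\|)$. Both $p$ and $g^+$ are $O(\|x\|)$, and \eqref{eq_wy} follows. For \eqref{eq_s}, substitute $x=wv_1/\lambda_1+O(\|y\|+\|x\|^2)$ into $\lambda(x)=\lambda_1+\grad\lambda(0)^\top x+o(\|x\|)$.
\end{proof}

For even $N$, there is a region that the iterates cannot leave and that excludes the minimizer.

\begin{lemma}\label{lem_trap}
Let $N$ be even. There is $\eta\in(0,1)$ with the following property. Suppose $x_0$ is near $0$, and $\ginit=\gamma>2/\lambda_1$ is near $2/\lambda_1$. If the iterations before some index $j$ are regular, $x_j\in V$, and $x_j$ satisfies
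\begin{align}
s>0,\qquad w>0,\qquad\|y\|<\eta sw,\label{eq_trap}
\end{align}
then all iterations are regular and $(x_k)$ converges to a non-stationary point.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem_local}(iii), the run stays in any prescribed neighborhood of $0$ if $x_0$ is small enough. Since $N$ is even, \eqref{eq_pP} gives
\begin{align}
\|p\|\leq C(|sw|+\|y\|).\label{eq_short}
\end{align}
For $s>0$, it also gives $P_i\geq c(sw^2+\|y\|^2)$, and hence $P\geq c\|p\|^2$. By \eqref{eq_cubic},
\begin{align}
\text{$(x,\gamma)$ is regular whenever $x\in V\setminus\{0\}$ is small and $s>0$.}\label{eq_regular}
\end{align}

Let $x$ satisfy \eqref{eq_trap}. Then $\|x\|\leq Cw$ and
\[
p=-sw\Bigl(\frac N{\lambda_1}v_1+O(\eta)+o(1)\Bigr),
\]
where $o(1)$ refers to the limit $(x,\gamma)\to(0,2/\lambda_1)$. Put $\kappa:=2N|T_1|/\lambda_1^2$. Since $T_1<0$, the mean value theorem gives
\[
s^+-s=-\gamma\bigl(\grad\lambda(0)+o(1)\bigr)^\top p=-sw\bigl(\kappa+O(\eta)+o(1)\bigr).
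\]
Choose first $\eta$ and then the neighborhood so small that
\begin{align}
\tfrac12\kappa sw\leq s-s^+\leq2\kappa sw.\label{eq_sdrop}
\end{align}
Thus $s^+=s(1+o(1))$. From \eqref{eq_wy}, $w^+=w(1+o(1))$ and $\|y^+\|\leq(\vartheta\eta+Cw)sw$. As $\vartheta<1$, a further shrinking of the neighborhood ensures that $G(x)$ satisfies \eqref{eq_trap}.

Therefore all iterations from $j$ onward are regular and satisfy \eqref{eq_trap}. By \eqref{eq_short} and \eqref{eq_sdrop},
\[
\sum_{k\geq j}\|p_k\|\leq C\sum_{k\geq j}(s_k-s_{k+1})\leq Cs_j.
\]
So $x_k\to\bar x$ with $s(\bar x)\geq0$. But $s(0)=2-\gamma\lambda_1<0$. Hence $\bar x\neq0$, and $\pi(\bar x,1)>0$ by Lemma~\ref{lem_local}(i).
\end{proof}

This region is reached from a wide range of directions. For $M\geq1$, define the cone
\[
\mathcal C_M:=\{x\in V:0<\|x\|\leq Mv_1^\top x\}.
\]
In the next two lemmas, constants may also depend on $M$. If $x_0\in\mathcal C_M$ and $\ell:=\|x_0\|$ is small, then $F(x_0)\asymp\ell^2$ and $w_0=\lambda_1v_1^\top x_0+O(\ell^2)$. Thus
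\begin{align}
w_0\geq c\ell\qquad\text{and}\qquad\|x_k\|\leq C\ell\quad\text{for all }k.\label{eq_start}
\end{align}

\begin{lemma}\label{lem_enter}
Let $N$ be even and $M\geq1$. There is $c_0>0$ with the following property. If $x_0\in\mathcal C_M$ is small enough and
\[
0<\ginit-2/\lambda_1\leq c_0\|x_0\|,
\]
then all iterations are regular and $(x_k)$ converges to a non-stationary point. The same holds for all initial data in a neighborhood of $(x_0,\ginit)$ in $\RR^d\times\RR$.
\end{lemma}
\begin{proof}
Take $c_0\leq1$ and put $j:=\lceil\ell^{-1/2}\rceil$. Suppose that $k\leq j$ and that the iterations before $k$ are regular. At $x_0,\dots,x_k$ we have $|s|\leq C\ell$ by \eqref{eq_start}. Since $N$ is even, \eqref{eq_wy} and \eqref{eq_short} give
\[
|w^+-w|\leq C\ell^2,\qquad\|y^+\|\leq(\vartheta+C\ell)\|y\|+C\ell^3
\]
at these points. For small $\ell$, it follows that
\begin{align}
w_k\geq w_0/2,\qquad\|y_k\|\leq C\Bigl(\frac{1+\vartheta}2\Bigr)^k\ell+C\ell^3.\label{eq_transient}
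\end{align}
By \eqref{eq_s} and \eqref{eq_start}, we can fix $c_0$ so small that
\begin{align}
s_k\geq c\ell-C\|y_k\|.\label{eq_sk}
\end{align}
If $s_k>0$, then iteration $k$ is regular by \eqref{eq_regular}. If $s_k\leq0$, then $\|y_k\|\geq c\ell$, and \eqref{eq_pP} gives $P_i(x_k)\geq c\ell^2-C\ell^3$. The model error is $O(\ell^3)$, so iteration $k$ is again regular.

By induction, \eqref{eq_transient} and \eqref{eq_sk} hold for $k=j$. They give $\|y_j\|\leq C\ell^3$ and $s_j,w_j\geq c\ell$. Hence $x_j$ satisfies \eqref{eq_trap} for small $\ell$, and Lemma~\ref{lem_trap} applies.

Finally, $G$ is continuous in $(x,\gamma)$ and takes values in $V$. The regularity of the first $j$ iterations and the strict inequalities \eqref{eq_trap} at $x_j$ therefore persist under small changes of $(x_0,\ginit)$ in $\RR^d\times\RR$.
\end{proof}

A stepsize slightly below the stability limit gives a slow run for either parity.

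\begin{lemma}\label{lem_slow}
Let $M\geq1$. There are $C_0,c_1>0$ with the following property. If $x_0\in\mathcal C_M$, $\ell=\|x_0\|$ is small enough and $\ginit=2/\lambda_1-C_0\ell$, then $\pi(x_k,1)\geq c_1\ell$ for all $k\leq c_1/\ell$.
\end{lemma}
\begin{proof}
On the part of $V$ inside the ball in \eqref{eq_start}, we have $s=C_0\lambda_1\ell+O(\ell)$, with an implied constant independent of $C_0$. For large $C_0$ and then small $\ell$, \eqref{eq_pP} gives $P_i(x)\geq cC_0\ell\|x\|^2$ there, while the model error is at most $C\ell\|x\|^2$. Here $c$ and $C$ are independent of $C_0$. Fix $C_0$ so large that $(x,\ginit)$ is regular at every nonzero such $x$.

Now \eqref{eq_wy} gives $|w_{k+1}|\geq|w_k|-C\ell^2$. Hence $|w_k|\geq w_0/2$ for $k\leq c/\ell$. The claim follows from $\pi(x_k,1)\geq c|w_k|$.
\end{proof}

\subsection{Worst-Case Complexity}

For odd $N$, a single step can still predict almost no decrease. However, the step then reflects the iterate across the minimizer, which changes the sign of the cubic term in $P$. The next lemma uses this sign change.

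\begin{lemma}\label{lem_flip}
Let $N$ be odd and put $R:=P-P\circ G$. For all $x\in V$ near $0$ and all $\gamma\in\Gamma'$,
\[
\max\{R(x),R(G(x))\}\geq c\|x\|^3.
\]
\end{lemma}
\begin{proof}
Write $B_*:=B(0)$ and $A_*:=I-\gamma B_*$. Expand $g$ to second order and $B$ to first order in \eqref{eq_closed}. Uniformly in $\gamma\in\Gamma'$, this gives
\[
G(x)=A_*^Nx+G^{(2)}(x)+o(\|x\|^2),\qquad P(x)=P^{(2)}(x)+P^{(3)}(x)+o(\|x\|^3).
\]
A superscript $(i)$ indicates a homogeneous polynomial of degree $i$ with coefficients continuous in $\gamma$. In particular, $P^{(2)}(x)=\frac12x^\top B_*(I-A_*^{2N})x$. Hence $R=R^{(2)}+R^{(3)}+o(\|x\|^3)$, where
\begin{align*}
R^{(2)}(x)&=\tfrac12x^\top B_*(I-A_*^{2N})^2x\geq0,\\
R^{(3)}(x)&=P^{(3)}(x)-P^{(3)}(A_*^Nx)-\grad P^{(2)}(A_*^Nx)^\top G^{(2)}(x).
\end{align*}
The eigenvalues of $A_*$ are simple and less than $1$. So $R^{(2)}$ vanishes at a unit vector $\xi$ only if $\gamma=2/\lambda_j$ and $\xi=\pm v_j$ for some $j$.

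Let $\gamma=2/\lambda_j$. Then $A_*^Nv_j=-v_j$ and $\grad P^{(2)}(v_j)=0$, so $R^{(3)}(v_j)=2P^{(3)}(v_j)$. Write $P=\frac12g^\top\phi(B)g$ with the polynomial $\phi(z):=(1-(1-\gamma z)^{2N})/z$. We have $\phi(\lambda_j)=0$, $\phi'(\lambda_j)=-4N/\lambda_j^2$ and $g(tv_j)=t\lambda_jv_j+O(t^2)$. Therefore
\[
P(tv_j)=\tfrac12t^2\lambda_j^2\,v_j^\top\phi(B(tv_j))v_j+O(t^4)=\tfrac12\lambda_j^2\phi'(\lambda_j)T_jt^3+o(|t|^3),
\]
and so
\begin{align}
R^{(3)}(v_j)=-4NT_j\neq0.\label{eq_R3}
\end{align}

Suppose the lemma is false. Then there is a sequence of pairs $(x,\gamma)$ with $0<t:=\|x\|\to0$, along which both $R(x)$ and $R(G(x))$ are at most $o(t^3)$. Pass to a subsequence on which $\gamma$ converges and $x/t\to\xi$. Dividing by $t^2$ shows that $R^{(2)}(\xi)=0$ at the limiting stepsize. Thus this stepsize is $2/\lambda_j$, $\xi=\pm v_j$ and $G(x)/t\to-\xi$. Now discard the nonnegative term $R^{(2)}$ and divide by $t^3$. We get $R^{(3)}(\xi)\leq0$ and $R^{(3)}(-\xi)\leq0$, contradicting \eqref{eq_R3}.
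\end{proof}

To apply this to the algorithm, we must account for rescaled steps, rejected steps and iterates outside $V$.

\begin{lemma}\label{lem_upper}
Let $N$ be odd. If $x_0$ is near $0$ and $\ginit\in\Gamma$, then $F(x_k)\leq C/k^2$ for all $k\geq1$.
\end{lemma}
\begin{proof}
Since $H_k\succeq cI$, inequality \eqref{eq_chord} gives
\begin{align}
\pred_k\geq\alpha_k\bigl(m_k(0)-m_k(q_k)\bigr)+c\alpha_k(1-\alpha_k)\|q_k\|^2.\label{eq_pred}
\end{align}
The first term is positive by the backtracking test. If $\alpha_k<1/2$, then $\|p_k\|=\Delta_k$ and
\begin{align}
\pred_k\geq c\Delta_k^2.\label{eq_smallalpha}
\end{align}
If $\alpha_k\geq1/2$, then $\|q_k\|\leq2\Delta_k$, so $n=N$. In this case \eqref{eq_pred}, Theorem~\ref{thm_parity}(i) and Lemma~\ref{lem_local}(i) give
\begin{align}
q_k=G(x_k)-x_k,\qquad0<P(x_k)\leq2\pred_k,\qquad\|q_k\|\geq c\|x_k\|.\label{eq_largealpha}
\end{align}

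\emph{Step 1: the radius.} We claim that
\begin{align}
\Delta_k\geq c\sqrt{F(x_k)}\quad\text{for all }k.\label{eq_radius}
\end{align}
Suppose the radius is halved at iteration $k$. Then $\pred_k\leq C\|p_k\|^3$ by \eqref{eq_cubic}. Since $p_k$ is small, \eqref{eq_smallalpha} is impossible, and so $\alpha_k\geq1/2$. Thus $P(x_k)\leq C\|x_k\|^3$, and Lemma~\ref{lem_local}(ii) gives $F(x_k)\leq C\|x_k\|^2$. By \eqref{eq_largealpha}, $\Delta_k\geq\|q_k\|/2\geq c\sqrt{F(x_k)}$. The claim follows by induction, because $\Delta_0=1$ and $F(x_k)$ is nonincreasing.

\emph{Step 2: four successful iterations.} Take four successful iterations that are consecutive among the successful ones and use the same stepsize. Let $z_0,\dots,z_3$ be their starting points, and put $t:=\sqrt{F(z_0)}$. We claim that one of them predicts a decrease of at least $\zeta t^3$, for a constant $\zeta>0$.

Suppose that all four predict less than $\zeta t^3$, where $\zeta\leq1$. The constants in this step are independent of $\zeta$. We have $\|z_l\|\leq Ct$ and $\|z_l^\perp\|\leq Ct^2$. By \eqref{eq_cubic}, each actual decrease is $O(t^3)$, so $F(z_l)\geq t^2/2$. By \eqref{eq_radius}, each radius is at least $ct$. This excludes \eqref{eq_smallalpha}, so all four iterations have scaling factors $\alpha\geq1/2$. Hence
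\begin{align}
0<P(z_l)\leq2\zeta t^3.\label{eq_Psmall}
\end{align}
Lemma~\ref{lem_local}(ii) now gives $\|z_l\|\geq ct$. By \eqref{eq_pred} and \eqref{eq_largealpha}, each scaling factor satisfies $1-\alpha\leq C\zeta t$. Since $z_{l+1}=\alpha G(z_l)+(1-\alpha)z_l$ and $G(z_l)\in V$, we obtain
\[
\|z_{l+1}-G(z_l)\|\leq C\zeta t^2,\qquad\|z_{l+1}^\perp\|\leq C\zeta t^3\qquad(l=0,1,2).
\]
Put $x:=\Pi z_1$, so that $\|x\|\geq ct$. As $G$ is Lipschitz, the points $x$, $G(x)$, $G(G(x))$ of $V$ lie within $C\zeta t^2$ of $z_1$, $z_2$, $z_3$, respectively. On a ball of radius $Ct$, the function $P-h$ has gradient $O(t)$. Also $0\leq h(z_l)\leq C\zeta t^3$ for $l\geq1$, and $h$ vanishes on $V$ near $0$. So \eqref{eq_Psmall} gives $|P|\leq C\zeta t^3$ at these three points. It follows that $R(x)$ and $R(G(x))$ are at most $C\zeta t^3$. For small $\zeta$, this contradicts Lemma~\ref{lem_flip}.

\emph{Step 3: counting.} Fix $k$ with $F(x_k)>0$, and group the successful iterations before $k$ into consecutive blocks of four. By Lemma~\ref{lem_local}(iii), Step 2 applies to all but $C$ of the blocks. Such a block lowers the objective from $t^2$ to at most $t^2-10^{-3}\zeta t^3$. It therefore raises $F^{-1/2}$ by at least a positive constant. Hence $S_k\leq C(1+F(x_k)^{-1/2})$. By \eqref{eq_count} and \eqref{eq_radius},
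\[
k\leq2S_k+\log_2(1/\Delta_k)\leq CF(x_k)^{-1/2}.\qedhere
\]
\end{proof}

Combining these lemmas gives the main theorem.

\begin{theorem}\label{thm_main}
Let Assumption~\ref{ass_local} hold, let $N\geq1$, and let $\Gamma\subset(0,\infty)$ be a compact interval with $2/\lambda_1$ in its interior. For Algorithm~\ref{alg}, define
\[
\mathcal I_r:=\{(x_0,\ginit):\|x_0-x^*\|\leq r,\ \ginit\in\Gamma\},\qquad K_r(\epsilon):=\sup_{\mathcal I_r}k_\epsilon.
\]
The following hold for every sufficiently small $r>0$.
\begin{enumerate}
\item If $N$ is even, then $\mathcal I_r$ contains a nonempty open set on which $(x_k)$ converges to a non-stationary point. In these runs, every iteration is successful, and the stepsize and radius never change. In particular, $K_r(\epsilon)=\infty$ for all small $\epsilon$.
\item If $N$ is odd, then $\|x_k-x^*\|\leq C/k$ uniformly on $\mathcal I_r$, and $K_r(\epsilon)=\Theta(\epsilon^{-1})$ as $\epsilon\to0$.
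\end{enumerate}
\end{theorem}
\begin{proof}
For (i), apply Lemma~\ref{lem_enter} with $x_0=\ell v_1$ and $\ell<r$ small. Neither the iterates nor their limit are stationary, so $\inf_k\pi(x_k,1)>0$.

For (ii), Lemmas~\ref{lem_upper} and~\ref{lem_local}(i) give $\pi(x_k,1)\asymp\|x_k\|\leq C/k$, and hence $K_r(\epsilon)=O(\epsilon^{-1})$. Lemma~\ref{lem_slow} with $x_0=(2\epsilon/c_1)v_1$ gives $K_r(\epsilon)\geq c_1^2/(2\epsilon)$ for small $\epsilon$.
\end{proof}

For smooth problems with condition number above $3$, the default rule \eqref{eq_default} itself produces the stepsizes used in this proof.

\begin{corollary}\label{cor_default}
Let Assumption~\ref{ass_local} hold with $h\equiv0$ and $\lambda_1>3\lambda_d$, and take $\ginit=\hat\gamma(x_0)$. The following hold for every sufficiently small $r>0$.
\begin{enumerate}
\item If $N$ is even, the ball $\|x_0-x^*\|\leq r$ contains an open set of volume at least $cr^{d+1}$ on which $(x_k)$ converges to a non-stationary point. Here $c>0$ is independent of $r$.
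\item If $N$ is odd, all runs from this ball converge to $x^*$, and the supremum of $k_\epsilon$ over the ball is $\Theta(\epsilon^{-1})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For small $x_0\neq0$, we have $\hat\gamma(x_0)\in\Gamma:=[1/(2\lambda_1),1/\lambda_d]$. Theorem~\ref{thm_main} thus gives the convergence and the upper bound in (ii).

On compact sets not containing $0$, the functions $\xi\mapsto\hat\gamma(r\xi)$ have uniformly bounded gradients for small $r$. As $r\to0$, they converge uniformly to $\hat\gamma_*(\xi):=2\|B_*\xi\|/(3\|B_*^2\xi\|)$, where $B_*=\grad^2f(0)$. Moreover,
\[
\hat\gamma_*(v_1)=\frac2{3\lambda_1}<\frac2{\lambda_1}<\frac2{3\lambda_d}=\hat\gamma_*(v_d).
\]
Take a closed solid cylinder $Z$ whose axis joins $v_1/2$ to $(v_d+\delta v_1)/2$. Choose $\delta>0$ and then the width so small that $\hat\gamma_*<2/\lambda_1$ on one end, $\hat\gamma_*>2/\lambda_1$ on the other, and $Z\subset\{\xi\in\mathcal C_M:1/M\leq\|\xi\|\leq1\}$ for some $M$.

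Let $N$ be even and $r$ small. Along each segment joining the two ends parallel to the axis, $\hat\gamma(r\xi)$ crosses the whole interval $(2/\lambda_1,2/\lambda_1+c_0r/M)$. By the gradient bound, it lies in this interval on a set of length at least $cr$. By Fubini's theorem, the interior points $\xi$ of $Z$ with this property form an open set of volume at least $cr$. Lemma~\ref{lem_enter} applies to each $x_0=r\xi$, which proves (i).

Let $N$ be odd. For every small $r'>0$, the intermediate value theorem gives a point $x_0$ on the axis of $r'Z$ with $\hat\gamma(x_0)+C_0\|x_0\|=2/\lambda_1$. Taking $r'=2M\epsilon/c_1$ and applying Lemma~\ref{lem_slow} gives the lower bound in (ii).
\end{proof}

\section{Examples}\label{sec_examples}

Our first example uses the regularizer, the exact Hessians and all parameter values of the experiments in \cite{DPR}.

\begin{example}[Stalling on a Poisson regression]\label{ex_poisson}
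Let $\beta=1.095$, $x_0=0$ and
\[
f(x)=10e^{\beta x}-31\beta x,\qquad h(x)=|x|.
\]
Up to a constant, $f$ is the Poisson negative log-likelihood of ten observations with covariate $\beta$ and total count $31$. Let $N\leq50$ be even, and use the default stepsize $\gamma=1/(15\beta^2)$. We show that
\[
x_k\uparrow\bar x:=\frac{\log3}\beta\qquad\text{and}\qquad\pi(x_k,1)>0.095\quad\text{for all }k.
\]

For $x\geq0$, the right derivative of $F$ is $F'(x)=10\beta(e^{\beta x}-b)$, where $b:=3.1-1/(10\beta)\in(3,3.009)$. For $0\leq x<\bar x$, put $t:=e^{\beta x}/3$ and $a:=1-\gamma f''(x)=1-2t\in(-1,1/3]$. Induction in \eqref{eq_inner} gives, for $i\geq1$,
\[
u_i-x=(1-a^i)\frac{be^{-\beta x}-1}\beta>0,\qquad m(0)-m(u_i-x)=(1-a^{2i})\frac{F'(x)^2}{2f''(x)}>0.
\]
The model is convex, so the stepsize is not reduced at any such $x$.

At $x_0=0$, all $u_i$ with $i\geq1$ exceed $1$, and so $p_0=1$. Since $2.989<e^\beta<2.99$, the actual decrease $9+31\beta-10e^\beta$ exceeds $13$. The predicted decrease $21\beta-1-5\beta^2$ is below $16$. Hence $x_1=1<\bar x$ and $\Delta_1=2$.

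For $1\leq x<\bar x$, we have $0<be^{-\beta x}-1<0.007$, so the step is $p=u_N-x$. Since $N$ is even,
\[
1-a^N=1-(2t-1)^N\leq2N(1-t)\leq2N\beta(\bar x-x).
\]
Thus $0<p\leq0.7(\bar x-x)$. The step is shorter than the Newton step, so $p<0.007$ and the predicted decrease is at least $\frac12f''(x)p^2$. The model error is at most $\frac16\beta f''(\bar x)p^3$, and so $|\rho_k-1|\leq p$. Every step is therefore accepted, and the radius stays at $2$.

The iterates increase to a point of $[1,\bar x]$ where the step vanishes, which must be $\bar x$. Finally, $\pi(x_k,1)=|F'(x_k)|>|F'(\bar x)|=\beta-1=0.095$.

Replacing $f$ outside $[0,2]$ by its second-order Taylor polynomials at the endpoints leaves this run unchanged. The resulting function is strongly convex with Lipschitz gradient.
\end{example}

For odd $N\geq3$, the conditions on the steps in Corollary~\ref{cor_odd} cannot be dropped.

\begin{example}[A limit cycle for odd $N$]
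Let $N\geq3$ be odd, $h\equiv0$ and $\ginit=2$, and use exact Hessians. Define
\[
f(x)=\frac{x^2}2-\frac{\max\{|x|-1/4,0\}^3}{6(N-1)}\qquad(|x|\leq1/2),
\]
and extend $f$ by its second-order Taylor polynomials at $\pm1/2$. Then $f$ is $C^2$ and $7/8\leq f''\leq1$.

Let $|x|=1/4+\delta$ with $\delta>0$ small. Then $a:=1-2f''(x)=-1+2\delta/(N-1)$ lies in $(-1,1)$. With radius $1$, the stepsize is kept and the step is not rescaled. The trial point is
\[
x^+=x-(1-a^N)f'(x)/f''(x)=-x+2\delta x+O(\delta^2),
\]
so $|x^+|=1/4+\delta/2+O(\delta^2)$. The actual decrease is $\delta/8+O(\delta^2)$, and the predicted decrease is $N\delta/(8(N-1))+O(\delta^2)$. Their ratio exceeds $1/2$, so the step is accepted and the radius is unchanged. Starting from such a point, $|x_k|\downarrow1/4$ and $\pi(x_k,1)>1/4$ for all $k$.
\end{example}

The last example shows that \eqref{eq_odd} has the right dependence on $N$. In it, $\pi$ without arguments is the usual constant.

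\begin{example}[The factor $\sqrt N$]\label{ex_sqrt}
Identify $\RR^2$ with $\mathbb C$. Let $N\geq41$ be odd, $f(u)=\frac32\|u\|^2$, $H=3I$ and $\gamma=1$, so that $\|I-\gamma H\|=2$. Put $\varphi:=14/\sqrt N$ and $\theta:=(\pi-\varphi)/N$. For $0\leq j\leq N$, define
\[
u_j:=(-1)^je^{\mathrm ij\theta},\qquad a_j:=(2e^{-\mathrm i\theta}-1)u_j,\qquad h_j:=-2j\theta\sin\theta,
\]
and let $h(u):=\max_j\{h_j+a_j^\top(u-u_j)\}$.

We claim that $h_l\geq h_j+a_j^\top(u_l-u_j)$ for all $j,l$. With $\tau:=(l-j)\theta$ and $\sigma:=(-1)^{l-j}$, this reads
\[
2\sin\theta\,(\tau-\sigma\sin\tau)\leq(2\cos\theta-1)(1-\sigma\cos\tau).
\]
We have $2\cos\theta-1\geq1/2$. For $\tau\leq0$, the left-hand side is nonpositive. Let $0<\tau\leq\pi-\varphi$. If $\sigma=1$, use $\tau-\sin\tau\leq\pi(1-\cos\tau)$ and $2\pi\theta\leq1/2$. If $\sigma=-1$, the left-hand side is at most $2\pi^2/N$. The right-hand side is at least $\frac12(1-\cos\varphi)\geq196/(\pi^2N)$, which is larger.

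Thus $h(u_j)=h_j$ and $a_j\in\partial h(u_j)$. Since $a_j=-2u_{j-1}-u_j$ for $j\geq1$, the $u_j$ are the inner iterates \eqref{eq_inner} from $x=u_0$. Their model values $3/2+h_j$ decrease strictly. We have $\|u_N-x\|\leq\varphi$ and $\|u_1-x\|=2\cos(\theta/2)$. Therefore $\|u_1-x\|\geq\frac18\sqrt N\,\|u_N-x\|$.
\end{example}

\section{Conclusion and Future Work}

The guarantees of \cite{DPR} extend only in part to simple-decrease backtracking. Near a minimizer satisfying Assumption~\ref{ass_local}, an even inner budget loses local convergence on an open set of initial data. An odd budget retains it, with worst-case complexity $\Theta(\epsilon^{-1})$. An implementation that does not check the Cauchy-type decrease should therefore use an odd budget.

We have not investigated whether any of the CUTEst runs in \cite{DPR} stalled in the way described here. We also leave open whether an odd budget gives global convergence for generic $f$, and whether Theorem~\ref{thm_main} extends to non-polyhedral regularizers such as the nuclear norm.

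\begin{thebibliography}{DHO24}

\bibitem[Ada85]{Adams} L.~Adams. $m$-step preconditioned conjugate gradient methods. \emph{SIAM J. Sci. Stat. Comput.}, 6, 1985.

\bibitem[AGH97]{AGH} M.~A. Aves, D.~F. Griffiths, and D.~J. Higham. Does error control suppress spuriosity? \emph{SIAM J. Numer. Anal.}, 34, 1997.

\bibitem[Bec17]{Beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[BK23]{BK1} R.~J. Baraldi and D.~P. Kouri. A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations. \emph{Math. Program.}, 201, 2023.

\bibitem[BK25]{BK2} R.~J. Baraldi and D.~P. Kouri. Efficient proximal subproblem solvers for a nonsmooth trust-region method. \emph{Comput. Optim. Appl.}, 90, 2025.

\bibitem[CB22]{CB} L.~Chen and J.~Bruna. Beyond the edge of stability via two-step gradient updates. arXiv:2206.04172, 2022.

\bibitem[DHO24]{DHO} Y.~Diouane, M.~L. Habiboullah, and D.~Orban. Complexity of trust-region methods in the presence of unbounded Hessian approximations. arXiv:2408.06243, 2024.

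\bibitem[DPR25]{DPR} M.~N. Dao, H.~M. Phan, and L.~Roberts. Projected proximal gradient trust-region algorithm for nonsmooth optimization. arXiv:2501.04889, 2025.

\bibitem[DS83]{DS} J.~E. Dennis and R.~B. Schnabel. \emph{Numerical Methods for Unconstrained Optimization and Nonlinear Equations}. Prentice-Hall, 1983.

\bibitem[GO80]{GO} E.~Goles and J.~Olivos. Periodic behaviour of generalized threshold functions. \emph{Discrete Math.}, 30, 1980.

\bibitem[GSY92]{GSY} D.~F. Griffiths, P.~K. Sweby, and H.~C. Yee. On spurious asymptotic numerical solutions of explicit Runge--Kutta methods. \emph{IMA J. Numer. Anal.}, 12, 1992.

\bibitem[HL04]{HL} W.~L. Hare and A.~S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. \emph{J. Convex Anal.}, 11, 2004.

\bibitem[Ise90]{Iserles} A.~Iserles. Stability and dynamics of numerical methods for nonlinear ordinary differential equations. \emph{IMA J. Numer. Anal.}, 10, 1990.

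\bibitem[Lit26]{Litman} E.~Litman. The origin of edge of stability. arXiv:2604.20446, 2026.

\bibitem[PB13]{PB} P.~Patrinos and A.~Bemporad. Proximal Newton methods for convex composite optimization. In \emph{52nd IEEE Conference on Decision and Control}, 2013.

\bibitem[PT86]{PT} S.~Poljak and D.~Turz\'ik. On an application of convexity to discrete systems. \emph{Discrete Appl. Math.}, 13, 1986.

\bibitem[STP17]{STP} L.~Stella, A.~Themelis, and P.~Patrinos. Forward-backward quasi-Newton methods for nonsmooth optimization problems. \emph{Comput. Optim. Appl.}, 67, 2017.

\end{thebibliography}
\end{document}
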